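\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Aobs}{\mathcal{A}_{obs}}
\newcommand{\Qobs}{\mathcal{Q}_{obs}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\ord}{\operatorname{ord}}

\title{Existence and Minimality of Polynomial Realizations,\\ with Applications to Recurrent Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that an analytic input-output map over a finite input set is realized for all times by a polynomial system if and only if its observation algebra has finite transcendence degree $d$ and, after every input history, the completion of this algebra is a power series ring in $d$ variables. There is then a realization on a smooth variety of dimension $d$, with at most $2d+1$ state variables, whose reachable states are pairwise distinguishable. The main step is a local-to-global principle, proved with the model theory of transseries. The criterion is necessary for realization by a recurrent neural ODE (ODE-RNN or ODE-LSTM) whose activations solve polynomial equations $\sigma'=P(\sigma)$. It is sufficient for ODE-LSTMs when affine activations are allowed and the weights may depend on the input value. Finally, local polynomial realizability is decidable for a power series with rational coefficients that is given together with its minimal differential equation.
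\end{abstract}

\section*{Introduction}

Recurrent neural networks and Long Short-Term Memory networks \cite{HS} have continuous-time versions in the framework of neural ODEs \cite{Chen}, called ODE-RNNs and ODE-LSTMs. Training such a model means identifying a control system from its input-output (i-o) map. Realization theory asks the questions that come before identification: which maps can be produced at all, and how many state variables do they need?

Gonzalez, Defourneau, Hajri and Petreczky \cite{GDHP} approached these questions by embedding both architectures into polynomial systems
\begin{equation}\label{poly}
\dot x(t)=f_{u(t)}(x(t)),\qquad y(t)=g(x(t)),\qquad x(0)=x_0\in\R^n .
\end{equation}
Here $u$ is piecewise constant with values in a finite set $U\subset\R^m$, and $g$ and the $f_\alpha$, $\alpha\in U$, are polynomial maps. They deduced that the observation algebra $\Aobs(p)$ of a realizable map $p$ has finite transcendence degree, an analog of finite Hankel rank.

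For linear systems, finite Hankel rank is also sufficient, and the rank is the minimal dimension. For polynomial systems, finite transcendence degree is not sufficient. It provides state equations with denominators, and these may vanish along the trajectories to be reproduced. Sometimes other state variables remove the singularity, and sometimes none do. Even when each singularity is removable, the trajectories may meet infinitely many of them, while a realization has finitely many variables. We resolve both difficulties, for analytic i-o maps and finite $U$.
\begin{itemize}
\item We give a necessary and sufficient condition for the existence of a polynomial realization, stated in terms of $\Aobs(p)$ alone. We also show that a map which has a polynomial realization locally after every input has a global one (Theorem~\ref{existence}).
\item We show that every realizable map has a realization on a smooth variety whose dimension is the transcendence degree, and we prove a uniqueness statement for it (Theorem~\ref{minimality}).
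\item We obtain a necessary condition for realization by ODE-RNNs and ODE-LSTMs that is strictly stronger than that of \cite{GDHP}. It is sufficient for ODE-LSTMs with affine activations and input-dependent weights. For fixed weights and affinely independent inputs, one more condition characterizes a subclass of ODE-LSTMs with affine activations (Theorem~\ref{neural}).
\item For one input value and one output with rational Taylor coefficients, we show that local realizability is decidable once the minimal differential equation is given (Theorem~\ref{decide}).
\end{itemize}

\textbf{Related work:} The necessary condition of \cite{GDHP} extends that of \cite{DP}. Bartosiewicz \cite{Bar} characterized polynomial realizability by the existence of a finitely generated algebra that contains $\Aobs(p)$ and is closed under differentiation. Such an algebra amounts to a choice of state variables. His minimal realizations require $\Aobs(p)$ itself to be finitely generated, which can fail (Example~\ref{gauss}). Intrinsic conditions are known when denominators are allowed: see \cite{WS} for singular polynomial systems, \cite{NS1,NS2} for rational systems, and \cite{PP} for algorithms. The discrete-time theory is developed in \cite{Sontag}. With a single input value, outputs of \eqref{poly} are the functions generated by Shannon's analog computer, and a differentially algebraic analytic function is known to be such an output on some subinterval \cite{Shannon,GC}. At a prescribed point, Bergeron and Reutenauer \cite{BR} found necessary conditions on the Taylor coefficients. We know of no earlier intrinsic characterization, even in this case.

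Our local arguments use Seidenberg's principle that derivations preserve singular loci \cite{Sei} and the observability codistribution of \cite{HK}. The state space we construct resembles Okamoto's spaces of initial conditions \cite{Oka}, and the Laurent solutions of Subsection~\ref{laurent} are modeled on the principal balances of Painlev\'e analysis \cite{AvM}. To bound their orders we combine a theorem of Aschenbrenner, van den Dries and van der Hoeven \cite{ADH} with Frobenius' device of differentiating with respect to an exponent.

\section{Preliminaries}

\subsection{Polynomial systems}

A \emph{history} is a finite sequence $v=(\alpha_1,t_1)\cdots(\alpha_l,t_l)$ with $\alpha_i\in U$ and $t_i\ge0$. It stands for the input that takes the value $\alpha_i$ during $t_i$ units of time. We identify $(\alpha,t)(\alpha,t')$ with $(\alpha,t+t')$ and omit pieces of length zero. An \emph{i-o map} assigns to each history an output $p(v)\in\R^q$. It is \emph{analytic} if, for each word $\alpha_1\cdots\alpha_l$, it is an analytic function of $(t_1,\dots,t_l)\in[0,\infty)^l$.

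Let $x(v)$ be the state of \eqref{poly} at the end of $v$. The system \emph{realizes} $p$ if $x(v)$ exists and $p(v)=g(x(v))$ for all $v$. Its \emph{state variety} is then the Zariski closure of the set of reachable states $x(v)$. The system realizes $p$ \emph{locally after $v$} if, for each word, $p(vv')=g(x(v'))$ for all histories $v'$ with that word and with sufficiently small durations.

\subsection{Differential domains and their points}

A \emph{differential domain} is a commutative $\R$-algebra $A$ without zero divisors, equipped with $\R$-linear derivations $D_\alpha$, $\alpha\in U$, which need not commute. For $w=\alpha_1\cdots\alpha_l$ we put $D_w=D_{\alpha_1}\cdots D_{\alpha_l}$. A subset is \emph{stable} if every $D_\alpha$ maps it into itself. ``Finitely generated'' always refers to generation as an algebra or as a module, without use of the derivations.

A \emph{point} of $A$ is an $\R$-algebra homomorphism $\xi:A\to\R$, and $\m_\xi$ denotes its kernel. By the Leibniz rule, the Taylor map
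\[
T_\xi(a)=\sum_w \xi(D_wa)\,w
\]
is a homomorphism into the algebra of formal series over $U$ with the shuffle product. The latter is an integral domain \cite{WS}. The kernel of $T_\xi$ is the largest stable ideal contained in $\m_\xi$.

\begin{definition}
A point $\xi$ is \emph{dense} if $\m_\xi$ contains no nonzero stable ideal. When $d=\trdeg A$ is finite, $\xi$ is \emph{regular} if
\begin{equation}\label{rank}
\dim_\R A/\m_\xi^{\,j+1}=\binom{d+j}{d}\qquad\text{for all }j\ge1 .
\end{equation}
\end{definition}

If $z_1,\dots,z_d$ give a basis of $\m_\xi/\m_\xi^2$, the natural map $\R[z]/(z)^{j+1}\to A/\m_\xi^{j+1}$ is onto. Thus \eqref{rank} says that these maps identify the completion $\widehat A_\xi=\varprojlim A/\m_\xi^j$ with $\R[[z_1,\dots,z_d]]$.

\subsection{The algebra of input-output maps}

Scalar analytic i-o maps form an algebra $\mathcal A$ with derivations
\[
(D_\alpha\varphi)(v)=\frac{d}{dt}\,\varphi\big(v(\alpha,t)\big)\Big|_{t=0^+}.
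\]
Each history $v$ defines a point $\xi_v:\varphi\mapsto\varphi(v)$, and its Taylor map is injective. Indeed, if $D_w\varphi(v)=0$ for all $w$, analyticity gives $\varphi(vv')=0$ for all $v'$. If $v=v_0(\alpha,T)$, then $\varphi(v_0(\alpha,t)v')$ vanishes for $t\ge T$, hence for $t=0$. Removing the pieces of $v$ one at a time gives $\varphi=0$. So $\mathcal A$ is a differential domain, and $\xi_v$ is a dense point of each of its stable subalgebras.

The \emph{observation algebra} $\Aobs(p)\subset\mathcal A$ is generated by all the $D_wp_i$. Its fraction field is the \emph{observation field} $\Qobs(p)$. The polynomial relations among the $D_wp_i$ are the \emph{i-o equations} of $p$.

\section{Realization theory of polynomial systems and neural networks}

\subsection{Existence and minimality}

\begin{theorem}\label{existence}
Let $p$ be an analytic i-o map over a finite input set. The following are equivalent.
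\begin{enumerate}
\item Some polynomial system realizes $p$.
\item For every history $v$, some polynomial system realizes $p$ locally after $v$.
\item $\Aobs(p)$ has finite transcendence degree, and $\xi_v$ is a regular point of $\Aobs(p)$ for every history $v$.
\end{enumerate}
\end{theorem}

In condition 2, no bound is assumed on the dimensions or degrees of the local systems. Condition 3 is a maximal rank condition, since the left side of \eqref{rank} never exceeds the right side at $\xi_v$ (Lemma~\ref{upper}). Informally, the case $j=1$ asks that the linearized i-o equations have $d$ independent formal solutions, and the other cases ask that these extend to all orders.

\begin{theorem}\label{minimality}
Suppose that $p$ satisfies the conditions of Theorem~\ref{existence}, and let $d=\trdeg\Aobs(p)$. Then $p$ has a polynomial realization with the following properties.
\begin{enumerate}
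\item It has at most $2d+1$ state variables, and they belong to $\Qobs(p)$.
\item Its state variety is smooth and irreducible, of dimension $d$.
\item Any two distinct reachable states are distinguished by some input.
\item With other initial states, it realizes every polynomially realizable map that has exactly the same i-o equations as $p$.
\end{enumerate}
Any two polynomial realizations of $p$ with state variables in $\Qobs(p)$ are isomorphic on Zariski open subsets of their state varieties that contain all reachable states.
\end{theorem}

The coordinate ring of any state variety contains $\Aobs(p)$. Hence $d$ is exactly the least dimension of a state variety, and the least number of state variables lies between $d$ and $2d+1$. Both theorems are proved in Subsection~\ref{mainproof}.

\subsection{Recurrent neural ODEs}

As in \cite{GDHP}, an \emph{activation} is a Lipschitz analytic function $\sigma:\R\to\R$ with $\sigma'=P(\sigma)$ for a polynomial $P$. Examples are $\tanh$, the logistic function and all affine functions. Activations act on vectors entry by entry, and $\odot$ is the entrywise product. An ODE-RNN has the form $\dot x=\sigma(Ax+Bu)$, $y=Cx$. An ODE-LSTM has the form
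\begin{equation}\label{lstm}
\dot x=\mathfrak U^0x+g^2\odot x+g^3\odot g^1,\qquad \dot z=g^4,\qquad y=C\binom{x}{z},
\end{equation}
with gates $g^i=\sigma_i\big(\mathfrak U^i(z\odot\sigma_5(x))+\mathfrak W^iu+b^i\big)$. We call it \emph{multiplicative} if all its activations are affine and $\sigma_4=0$. We also consider \emph{switched} ODE-LSTMs, in which $\mathfrak U^i$, $\mathfrak W^i$ and $b^i$ may depend on the current value of $u$. When $U$ has one element, these are ordinary ODE-LSTMs.

\begin{theorem}\label{neural}
Let $p$ be an analytic i-o map over a finite input set $U$.
\begin{enumerate}
\item If an ODE-RNN or a (switched) ODE-LSTM realizes $p$, then $p$ satisfies condition 3 of Theorem~\ref{existence}.
\item If $p$ satisfies that condition, then a switched multiplicative ODE-LSTM realizes $p$.
\item Suppose that $U$ is affinely independent. Then a multiplicative ODE-LSTM with fixed weights realizes $p$ if and only if $p$ satisfies that condition and every element of $\Aobs(p)$ lies in a finite-dimensional subspace invariant under all the differences $D_\alpha-D_\beta$.
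\end{enumerate}
\end{theorem}

Binary inputs and one-hot encodings are affinely independent. The proof is in Subsection~\ref{neuralproof}.

\subsection{Deciding realizability}

\begin{theorem}\label{decide}
There is an algorithm for the following problem. The data are an irreducible polynomial $F\in\Q[Y_0,\dots,Y_d]$ and an oracle for the coefficients of a series $y\in\Q[[t]]$. It is promised that $F(y,\dot y,\dots,y^{(d)})=0$ and that $y,\dots,y^{(d-1)}$ are algebraically independent. The algorithm decides whether $y$ is the Taylor series at $t=0$ of the output of a polynomial system with one input value.
\end{theorem}

By contrast, the existence of a nonzero power series solution of a system of algebraic differential equations is undecidable \cite{DL}. The proof is in Subsection~\ref{decideproof}.

\section{Proofs}

In Subsections \ref{local} and \ref{uniform}, $A$ is a differential domain of finite transcendence degree $d$, generated by the derivatives $D_wp_i$ of finitely many elements. Its fraction field is $Q$. We assume that a sum of nonzero squares in $A$ is nonzero, as is the case for real functions and real power series.

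Let $A_k$ be generated by the $D_wp_i$ with $|w|\le k$. Choose $k_0$ with $\trdeg A_{k_0-1}=d$. Differentiating minimal polynomials over the fraction field of $A_{k_0-1}$ shows that the fraction field of $A_{k_0}$ is stable, so it equals $Q$. For $k\ge k_0$, the integral closure $\widetilde A_k$ of $A_k$ in $Q$ is therefore finitely generated.

\subsection{The local structure at a dense point}\label{local}

\begin{lemma}\label{upper}
If $\xi$ is a dense point of $A$, then $\dim\m_\xi/\m_\xi^2\le d$. Consequently $\dim A/\m_\xi^{j+1}\le\binom{d+j}{d}$ for all $j$.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_r\in\m_\xi$ be independent modulo $\m_\xi^2$. Choose linear forms $\theta_i$ on $A$ that vanish on $\R+\m_\xi^2$ and such that $(\theta_i(a_j))$ is the identity matrix. Then $\theta_i(ab)=\theta_i(a)\xi(b)+\xi(a)\theta_i(b)$. It follows that $\Theta_i(a)=\sum_w\theta_i(D_wa)w$ satisfies
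\[
\Theta_i(ab)=\Theta_i(a)T_\xi(b)+T_\xi(a)\Theta_i(b)
\]
for the shuffle product. Since $\xi$ is dense, $T_\xi$ embeds $Q$ in the fraction field $L$ of the shuffle algebra, and the $\Theta_i$ extend to $\R$-derivations $Q\to L$. They are independent over $L$, because $\det(\Theta_i(a_j))$ has constant term $1$. The space of such derivations has dimension $d$, so $r\le d$.
\end{proof}

Let $\mathcal R$ be the set of dense regular points of $A$, and let $\xi\in\mathcal R$. Since $D_\alpha\m_\xi^{j+1}\subset\m_\xi^j$, the derivations extend to $\widehat A_\xi$. The ideal $\bigcap_j\m_\xi^j$ is stable, hence zero. Thus $Q$ embeds in the fraction field of $\widehat A_\xi$, and we can define the stable local ring
\[
\Oo_\xi=Q\cap\widehat A_\xi .
\]
The \emph{order} of $\xi$ is the least $k\ge k_0$ such that $A_k\cap\m_\xi$ spans $\m_\xi/\m_\xi^2$.

\begin{lemma}\label{descent}
Let $B\supset A$ be a finitely generated differential domain, and let $\zeta$ be a dense point of $B$. Then its restriction $\xi$ to $A$ belongs to $\mathcal R$. If $B\subset Q$, then the local ring $B_\zeta$ equals $\Oo_\xi$ and has completion $\widehat A_\xi$. In that case $\xi$ determines $\zeta$.
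\end{lemma}

\begin{proof}
A stable ideal inside $\m_\xi$ generates a stable ideal inside $\m_\zeta$, so $\xi$ is dense.

Let $M$ be a finitely generated $B$-module with additive operators $\nabla_\alpha$ such that $\nabla_\alpha(b\mu)=(D_\alpha b)\mu+b\nabla_\alpha\mu$. We claim that $M$ is free at $\zeta$. Over the dual numbers, $1+\epsilon\nabla_\alpha$ is a bijection of $M[\epsilon]$ that is semilinear for the automorphism $1+\epsilon D_\alpha$ of $B[\epsilon]$. This automorphism therefore preserves the Fitting ideals of $M[\epsilon]$, which means that the Fitting ideals of $M$ are stable. The first nonzero one defines the locus where $M$ is not locally free. It is not contained in $\m_\zeta$, and the claim follows.

Apply the claim to the module of differentials $\Omega=\Omega_{B/\R}$ and to $\Omega/B\,dA$, with the Lie derivatives as operators. If $n=\trdeg B$, their ranks are $n$ and $n-d$. So $B$ is smooth at $\zeta$, and $B_\zeta\,dA$ is a direct summand of rank $d$ of $\Omega_\zeta$. Choose $z_1,\dots,z_d\in\m_\xi$ whose differentials form a basis of this summand, and complete them to local coordinates $(z,z')$ at $\zeta$.

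In $\widehat B_\zeta=\R[[z,z']]$, every $a\in A$ satisfies $\partial a/\partial z'=0$, so $A\subset\R[[z]]$. The induced maps $A/\m_\xi^{j+1}\to\R[z]/(z)^{j+1}$ are onto. By Lemma~\ref{upper} they are bijective, so $\xi$ is regular.

If $B\subset Q$, then $n=d$ and $\widehat B_\zeta=\widehat A_\xi$. Faithful flatness of completion gives $B_\zeta=Q\cap\widehat B_\zeta=\Oo_\xi$, and $\zeta$ is the restriction of the residue map of this ring.
\end{proof}

A \emph{chart} is a smooth, finitely generated, stable algebra $B$ with $A\subset B\subset Q$. If $B\subset\Oo_\xi$, the residue map of $\Oo_\xi$ extends $\xi$ to a point of $B$. This point is dense, since every nonzero ideal of $B$ contains a nonzero element of $A$.

\begin{lemma}\label{chart}
Let $k\ge k_0$. For every $\xi\in\mathcal R$ of order at most $k$, the ring $\Oo_\xi$ is a localization of $\widetilde A_k$. There is a chart $B_k$ contained in all these rings.
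\end{lemma}

\begin{proof}
The ring $\widehat A_\xi$ is integrally closed, so it contains $\widetilde A_k$. Its residue map gives a point of $\widetilde A_k$. Let $\Oo$ be the local ring of $\widetilde A_k$ at that point. The map $\widehat\Oo\to\widehat A_\xi$ is onto, because $A_k$ contains coordinates of $\widehat A_\xi$. By Zariski's theorem, the completion of a normal local ring of an algebraic variety is a domain \cite[Ch.~VIII, \S13]{ZS}. Both completions have dimension $d$, so the map is an isomorphism. Hence $\Oo$ is a regular local ring, and $\Oo=Q\cap\widehat\Oo=\Oo_\xi$.

Consider the nonempty open subset of $\operatorname{Spec}\widetilde A_k$ where the variety is smooth and no $D_\alpha$ has a pole. It contains all the real points just constructed. Let $h_1,\dots,h_r$ define its complement, and put $B_k=\widetilde A_k[1/\sum h_i^2]$. This algebra is smooth and stable. It contains the $p_i$, hence $A$. Finally, $\sum h_i^2$ is nonzero at each real point of the open subset, so $B_k\subset\Oo_\xi$.
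\end{proof}

To pass from local to global realizations, we must show that the orders of the points of $\mathcal R$ are bounded. This is done in the next two subsections.

\subsection{A bound for principal Laurent solutions}\label{laurent}

Let $f:\R^n\to\R^n$ and $F:\R^n\to\R^r$ be polynomial maps, with Jacobian matrices $f'$ and $F'$. Consider
\begin{equation}\label{dae}
\dot x=f(x),\qquad F(x)=0 .
\end{equation}
A \emph{variation} of a solution $x$ is a solution $\eta$ of
\begin{equation}\label{var}
\dot\eta=f'(x)\eta,\qquad F'(x)\eta=0 .
\end{equation}
We call a formal Laurent solution $x\in\R((t))^n$ \emph{principal} if the $\R((t))$-vector space $\ker F'(x)$ has a basis consisting of variations.

\begin{lemma}\label{bound}
For every polynomial $h$ there is an integer $M$, depending only on $f$, $F$ and $h$, such that $|\ord_t h(x)|\le M$ for all principal solutions $x$ of \eqref{dae} with $h(x)\ne0$.
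\end{lemma}

The restriction to principal solutions is needed. The equations $t\dot x=\lambda x$, $\dot\lambda=0$ have the solutions $x=t^\lambda$ for all integers $\lambda$, but differentiating in $\lambda$ gives the variation $t^\lambda\log t$. The proof shows that unbounded orders always produce such a logarithm.

We work in the ordered differential field $\T$ of logarithmic-exponential transseries in the infinitely large variable $1/t$. It contains $\R((t))$ and $\log t$, and its field of constants is $\R$. We write $a\preceq b$ if $|a|\le c|b|$ for some real $c$, and $a\asymp b$ if $a\preceq b\preceq a$. We use the following results of \cite[Section~16.6]{ADH}.
\begin{enumerate}
\item[(T1)] Every subset of $\R$ that is first-order definable, with parameters, in the ordered valued differential field $\T$ is a finite union of points and intervals.
\item[(T2)] The first-order theory of this structure is decidable.
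\end{enumerate}

We also need the construction of $\T$ \cite[Appendix~A]{ADH}. Let $s$ be an iterated logarithm of $1/t$. Put $E_0=\R((1/s))$ and $P_0=s\R[s]$. Let $E_{i+1}$ be the field of series
\[
\sum_{a\in P_i}c_ae^a,\qquad c_a\in E_i,
\]
with reverse well-ordered support, and let $P_{i+1}$ consist of those supported on $a>0$. For $a>0$, the element $e^a$ exceeds all of $E_i$. The derivation $d/ds$ acts term by term. This is the usual tower, except that non-integer powers of $s$ are omitted. They appear as $e^{c\log s}$ when $s$ is replaced by $\log s$. Hence any finite subset of $\T$ lies in $E=\bigcup_iE_i$ if enough logarithms are taken.

\begin{proof}[Proof of Lemma~\ref{bound}]
Let $S$ be the set of $\lambda\in\R$ for which \eqref{dae} has a solution $x\in\T^n$ such that
\begin{enumerate}
\item[(a)] $h(x)\asymp t^\lambda$, and
\item[(b)] no variation $\eta\in\T^n$ of $x$ satisfies $h'(x)\eta\asymp h(x)\log t$.
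\end{enumerate}
Condition (a) says that $h(x)\asymp w$ for some $w\ne0$ with $t\dot w=\lambda w$. So $S$ is definable, and (T1) applies to it.

Let $x$ be principal with $h(x)\ne0$, and let $\eta_1,\dots,\eta_e$ be Laurent variations forming a basis of $\ker F'(x)$. Any variation in $\T^n$ can be written $\sum c_i\eta_i$ with $c_i\in\T$, and \eqref{var} gives $\dot c_i=0$. It is therefore a Laurent series. Thus (b) holds, and $\ord_th(x)\in S$. It remains to prove that $S$ is finite.

If it is not, $S$ contains an interval. It then contains a number $\lambda$ that is transcendental over the field generated by the coefficients of $f$, $F$ and $h$. Choose a derivation $\delta$ of the field $\R$ that vanishes on these coefficients and has $\delta\lambda=1$. Let $x$ satisfy (a) and (b) for this $\lambda$, and choose $s$ so that $x$, $t$, $\log t$ and $t^\lambda$ lie in $E$. Extend $\delta$ to $E_0$ by applying it to each coefficient, and then to $E$ by
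\[
\delta\Big(\sum_a c_ae^a\Big)=\sum_a(\delta c_a+c_a\,\delta a)\,e^a .
\]
This formula does not enlarge supports. Induction on $i$ shows that $\delta$ is a derivation of $E_i$, that it commutes with $d/ds$, and that $w\preceq1$ implies $\delta w\preceq1$. For the last property, note that $\sum c_ae^a\preceq1$ exactly when $c_a=0$ for all $a>0$ and $c_0\preceq1$.

The derivation $\delta$ vanishes on $s$ and its iterated exponentials, hence on $t$, $\log t$ and $ds/dt$. So it commutes with $d/dt$, and $\delta(t^\lambda)=t^\lambda\log t$. Applying $\delta$ to \eqref{dae} shows that $\eta=\delta x$ is a variation of $x$. Write $h(x)=t^\lambda w$ with $w\asymp1$. Then
\[
\frac{h'(x)\eta}{h(x)}=\frac{\delta(h(x))}{h(x)}=\log t+\frac{\delta w}{w}\asymp\log t ,
\]
which contradicts (b).
\end{proof}

\subsection{One chart contains all dense regular points}\label{uniform}

\begin{proposition}\label{onechart}
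The orders of the points of $\mathcal R$ are bounded. Consequently there is a chart $B$ such that restriction to $A$ is a bijection from the dense points of $B$ onto $\mathcal R$.
\end{proposition}

\begin{proof}
The second assertion follows from the first by Lemmas \ref{descent} and \ref{chart}.

By Lemma~\ref{chart}, each element of $\mathcal R$ extends to a dense point $\zeta$ of some chart $C$. The points of $C$ form a real analytic manifold of dimension $d$, on which the $D_\alpha$ are analytic vector fields with local flows $\Phi^\alpha_t$. Zero sets of stable ideals are invariant under these flows in both time directions. Hence the flows carry dense points to dense points. By Lemma~\ref{descent}, a dense point has order at most $k$ exactly when the differentials of the elements of $A_k$ span its cotangent space.

\smallskip
\emph{Step 1: a point of order $k_0$ can be reached from $\zeta$ by at most $d$ flows.}
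Choose a word $\alpha_1\cdots\alpha_l$ of maximal length such that the analytic germ
\[
\Psi(t_1,\dots,t_l)=\Phi^{\alpha_l}_{t_l}\circ\dots\circ\Phi^{\alpha_1}_{t_1}(\zeta)
\]
has generic rank $l$. Then $l\le d$. Wherever $\Psi$ has rank $l$, each $D_\alpha$ lies in the image of its differential, for otherwise we could append $\alpha$ to the word. So the ideal $\{c\in C: c\circ\Psi=0\}$ is stable. It lies in $\m_\zeta$, hence it is zero. The differentials of $A_{k_0}$ span the cotangent space outside a proper Zariski closed set, and we have just shown that the image of $\Psi$ is not contained in such a set.

\smallskip
\emph{Step 2: for each $k\ge k_0$ there is $\kappa(k)\ge k$, independent of $C$ and $\zeta$, such that $\zeta$ has order at most $\kappa(k)$ whenever some $\Phi^\alpha_{t_1}(\zeta)$ has order at most $k$.}
Since $U$ is finite, we may fix $\alpha$. Choose generators $x=(x_1,\dots,x_n)$ of $B_k$ such that $x_1,\dots,x_N$ generate $A_k$. Let the components of $F$ generate the ideal of relations among the $x_i$, and write $D_\alpha x=f(x)$ with $f$ polynomial. These data do not depend on $C$ or $\zeta$.

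The local ring of $C$ at $\Phi^\alpha_{t_1}(\zeta)$ contains $B_k$. So the $x_i$ are quotients of elements of $C$, with a common denominator that does not vanish at this point. Take analytic coordinates $c=(c_1,\dots,c_d)$ centered at $\zeta$, and put $X(t,c)=x(\Phi^\alpha_t(c))$. Denote by $X$, $X_i$ and $X_{ij}$ the values at $c=0$ of this function and of its first and second derivatives in $c$. They are meromorphic on an interval containing $0$ and $t_1$. We identify them with their Laurent series at $0$.

The vectors $X_1,\dots,X_d$ are independent over $\R((t))$, even if only their first $N$ components are kept. Indeed, these truncated vectors are independent at $t_1$, because $\Phi^\alpha_{t_1}$ is a local diffeomorphism and $\Phi^\alpha_{t_1}(\zeta)$ has order at most $k$. Moreover $F'(X)$ has rank $n-d$, because $B_k$ is smooth.

Now regard \eqref{dae} and \eqref{var} together as a single system of the form \eqref{dae}, in the unknown $(x,\eta)$. For $\theta\in\R^d\setminus\{0\}$, it has the solution $(X,\eta_\theta)$, where $\eta_\theta=\sum\theta_jX_j$. The Jacobian of its constraints is block triangular with two diagonal blocks $F'(X)$, so its kernel has dimension at most $2d$. Differentiation in $c_i$ and in $\theta_i$ gives the $2d$ independent Laurent variations
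\[
\Big(X_i,\ \sum_j\theta_jX_{ij}\Big),\qquad (0,X_i),\qquad i=1,\dots,d .
\]
Thus $(X,\eta_\theta)$ is principal.

Apply Lemma~\ref{bound} to this system with $h=\eta_1^2+\dots+\eta_N^2$, which is nonzero on $(X,\eta_\theta)$. The resulting bound $M$ depends only on $k$ and $\alpha$. View $\theta$ as a tangent vector at $\zeta$. For $i\le N$, the $i$th component of $\eta_\theta$ is the power series
\[
\sum_{j\ge0}d(D_\alpha^jx_i)_\zeta(\theta)\,\frac{t^j}{j!}.
\]
So $d(D_\alpha^jx_i)_\zeta(\theta)\ne0$ for some $i\le N$ and $j\le M$. This holds for every $\theta\neq0$, and $D_\alpha^jx_i\in A_{k+M}$. Hence $\zeta$ has order at most $k+M$.

\smallskip
Applying Step 2 to each flow of Step 1, from the last to the first, bounds the order of $\zeta$ by the $d$-fold iterate $\kappa(\cdots\kappa(k_0)\cdots)$.
\end{proof}

\subsection{Proof of Theorems \ref{existence} and \ref{minimality}}\label{mainproof}

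Let $A=\Aobs(p)$. Condition 1 implies condition 2, by restarting the system at $x(v)$.

Assume condition 2, and fix $v$ and a local realization after $v$. Its vector fields act as derivations on the polynomial ring in its state variables. Let $B$ be the image of this ring under the Taylor map at the initial state. It is a finitely generated differential domain, in which $D_\alpha$ acts on series by deleting a final letter $\alpha$. The constant term is a dense point of $B$. The Taylor series of the $i$th output is $T_{\xi_v}(p_i)$, so $T_{\xi_v}$ embeds $A$ in $B$ compatibly with the derivations. Hence $\trdeg A$ is finite, and $\xi_v$ is regular by Lemma~\ref{descent}. This is condition 3.

Assume condition 3, and let $B$ be the chart of Proposition~\ref{onechart}. For each history $v$, let $\zeta(v)$ be the unique dense point of $B$ that extends $\xi_v$. We claim that $t\mapsto\zeta(v(\alpha,t))$ is an integral curve of $D_\alpha$. Fix $t_0\ge0$, and let $\gamma$ be the integral curve with $\gamma(t_0)=\zeta(v(\alpha,t_0))$. For $a\in A$, the analytic functions $a(\gamma(t))$ and $a(v(\alpha,t))$ have the same derivatives at $t_0$. They therefore agree at all $t\ge0$ in the interval where $\gamma$ is defined. Since $\gamma(t)$ is dense, uniqueness gives $\gamma(t)=\zeta(v(\alpha,t))$, as claimed.

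A smooth affine variety of dimension $d$ over an infinite field has a closed embedding in affine space of dimension $2d+1$ \cite{Sri}. So $B$ has generators $x_1,\dots,x_n$ with $n\le2d+1$. Write $D_\alpha x=f_\alpha(x)$ and $p=g(x)$ with polynomials $f_\alpha$ and $g$. Let $x_0$ be the value of $x$ at the point associated with the empty history. By the claim, the solution of \eqref{poly} exists for every history $v$ and equals the value of $x$ at $\zeta(v)$. The system realizes $p$, and Theorem~\ref{existence} is proved.

We check the four properties of Theorem~\ref{minimality}. The elements of $B$ that vanish at all reachable states form a stable ideal, which is zero by density. So $B$ is the coordinate ring of the state variety, and properties 1 and 2 follow. Indistinguishable reachable states have the same restriction to $A$, so they are equal. This is property 3. A realizable map with the same i-o equations has an observation algebra isomorphic to $A$, and the construction applies to it with the same $B$. This is property 4.

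Finally, let $B,B'\subset Q$ be generated by the state variables of two realizations. The identity of $Q$ defines a birational map between the state varieties that respects vector fields and outputs. By Lemma~\ref{descent}, the local rings at the two states reached by $v$ both equal $\Oo_{\xi_v}$. So the largest open sets between which this map is an isomorphism contain all reachable states. \qed

\subsection{Proof of Theorem \ref{neural}}\label{neuralproof}

\emph{Part 1.} We recall the embedding of \cite{GDHP}. Take the entries of $x$, $z$ and $\sigma_5(x)$, and the entries of the gates evaluated at each input value with the corresponding weights. Since each activation satisfies $\sigma'=P(\sigma)$, these finitely many functions generate a stable algebra, which contains the outputs. The same holds for ODE-RNNs. So $p$ has a polynomial realization, and Theorem~\ref{existence} applies.

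\smallskip
\emph{Part 2.} Theorem~\ref{existence} gives a polynomial realization, which we make quadratic in the classical way \cite{Ker}. Let $r\ge1$ bound the degrees of its vector fields and outputs. Let $\mu$ be the vector of all monomials of degree at most $r$ in its state, including $1$. The output is linear in $\mu$, and
\[
\dot\mu_i=\sum_j\mu_j\,\ell^{\,u}_{ij}(\mu)
\]
with linear forms $\ell^{\,u}_{ij}$. Introduce cells $x_{ij}$ with $\dot x_{ij}=\mu_j\,\ell^{\,u}_{ij}(\mu)$ and $\sum_jx_{ij}(0)=\mu_i(0)$. Then $\mu_i=\sum_jx_{ij}$ at all times, so each $\dot x_{ij}$ is a product of two linear forms in the cells. This is a switched system \eqref{lstm} with $\sigma_1=\sigma_3=\sigma_5=\mathrm{id}$, $\sigma_2=\sigma_4=0$, $\mathfrak U^0=0$, and all entries of $z$ equal to $1$.

\smallskip
\emph{Part 3.} Fix $\beta\in U$, and put $D=D_\beta$ and $G_\alpha=D_\alpha-D$. In this proof, \emph{invariant} means invariant under all the $G_\alpha$.

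In a multiplicative ODE-LSTM with fixed weights, $z$ is constant and the quadratic terms in $x$ do not depend on $u$. So the $G_\alpha$ are affine vector fields, and the polynomials in $x$ of bounded degree form invariant spaces of finite dimension. Together with Part 1, this proves necessity.

For sufficiency, we first construct a polynomial realization in which the $G_\alpha$ are linear. Let $k$ bound the orders in Proposition~\ref{onechart}, and let $B=B_k$. Choose a finite-dimensional invariant space $V_0\subset A$ containing generators of $A_k$. Let $C$ be the integral closure of $\R[V_0]$ in $Q$. Then $\widetilde A_k\subset C\subset B$, so every $\Oo_{\xi_v}$ is a localization of $C$.

The linear automorphisms of $V_0$ that extend to $\R[V_0]$ form an algebraic group, whose Lie algebra contains the $G_\alpha$. Its action lifts to the normalization $C$, and algebraic group actions on coordinate rings are locally finite. So $C$ is a union of finite-dimensional invariant spaces. Let $V$ be one that generates $C$, and let $x$ be a basis of $V$.

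Let $\mathcal L$ be the span of $D$ and its iterated brackets with the $G_\alpha$. Choose a finite-dimensional invariant space containing $DV_0$. Every element of $\mathcal L$ maps $V_0$ into this space and is determined by its restriction to $V_0$. Thus $\mathcal L$ has finite dimension, and the span $V'$ of $\mathcal LV$ is a finite-dimensional invariant subspace of $B$ containing $DV$. The ideal
\[
I=\{h\in C: hV'\subset C\}
\]
is invariant. It does not vanish at any reachable state, because $V'\subset\Oo_{\xi_v}$. Let $h=(h_1,\dots,h_r)$ be a basis of an invariant space that generates $I$. Write $G_\alpha x=N_\alpha x$ and $G_\alpha h=M_\alpha h$ with constant matrices.

Along each trajectory, define $w(t)\in\R^r$ by
\[
\dot w=-\langle Dh,w\rangle\,w-|w|^2\big(|h|^2w-h\big)-M_u^{T}w,\qquad w(0)=h(0)/|h(0)|^2 .
\]
Since $\dot h=Dh+M_uh$, the function $e=\langle h,w\rangle-1$ satisfies
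\[
\dot e=-\big(\langle Dh,w\rangle+|w|^2|h|^2\big)e .
\]
So $\langle h,w\rangle=1$ throughout. On a bounded time interval, $Dh$ is bounded and $|h|$ is bounded below. The term $-|h|^2|w|^4$ then dominates $\langle w,\dot w\rangle$ for large $|w|$, so $w$ exists for all $t\ge0$.

Each $h_iDx$ is a polynomial in $x$. Hence $Dx=\sum_iw_i\,(h_iDx)$ is a polynomial in $(x,w)$, and so is $Dh$ by the chain rule. Together with $\dot x=Dx+N_ux$, this gives a polynomial realization with state $(x,w)$ whose vector fields differ by linear maps.

For this realization, the monomials of Part 2 satisfy $\dot\mu_i=\sum_j\mu_j\ell_{ij}(\mu)+L_i^{u}(\mu)$, where the $\ell_{ij}$ do not depend on $u$ and the $L_i^u$ are linear. Use the cells $x_{ij}$ as before, and add cells with $\dot x_{i\alpha}=\chi_\alpha(u)L_i^\alpha(\mu)$. Here $\chi_\alpha$ is an affine function equal to $1$ at $\alpha$ and to $0$ on the rest of $U$, which exists by affine independence. With $\mu_i$ equal to the sum of all cells of first index $i$, we obtain a multiplicative ODE-LSTM with fixed weights. \qed

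\subsection{Proof of Theorem \ref{decide}}\label{decideproof}

Let $A\subset\R[[t]]$ be generated by the derivatives of $y$. Evaluation at $0$ is a dense point of $A$. By the promise, $F$ determines the field $Q$ and its derivation, both defined over $\Q$.

The chart $B$ of Proposition~\ref{onechart} can be computed from $F$. The algebras $A_k$, their normalizations, and the singular and polar loci in Lemma~\ref{chart} are computable by Gr\"obner basis methods \cite{GP}. The set $S$ in Lemma~\ref{bound} is finite and is defined by an explicit first-order formula. The parameters $1/t$ and $\log t$ can be eliminated from it. Their differential equations determine them up to additive constants, and the choice of constants does not affect $S$, since translations of $1/t$ are automorphisms of $\T$. By (T2), we can test the sentences ``$S\subset[-M,M]$'' for $M=1,2,\dots$ until one holds. So $\kappa$ is computable, and hence so is $B$.

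If $y$ is realizable, its point is regular, as in Subsection~\ref{mainproof}, and so it extends to $B$. Thus $y$ is realizable exactly when it is the output series from some real point of $B$. All these output series solve $F=0$.

It remains to reduce this comparison to finitely many coefficients, by a standard argument (compare \cite{DL}). Let $F_i\in\Q[[t]]$ be $\partial F/\partial Y_i$ evaluated along $y$. The promise gives $F_d\ne0$, so we can compute $e=\min_i(\ord_tF_i-i)$. We can also compute the nonzero polynomial $\chi$ such that
\[
\sum_iF_i\,\frac{d^i}{dt^i}\,t^N=\chi(N)\,t^{N+e}+\text{higher terms}.
\]
If $y+ct^N+\cdots$, with $c\ne0$, is another solution of $F=0$, Taylor's formula gives
\[
c\,\chi(N)\,t^{N+e}+O(t^{N+e+1})+O(t^{2N-2d})=0 .
\]
So $N\le e+2d$ or $\chi(N)=0$. This yields a computable $N_0$ such that any solution agreeing with $y$ through order $N_0$ equals $y$. Whether some real point of $B$ has these first output coefficients is decidable by Tarski's theorem. \qed

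\section{Examples}

In the first three examples $U$ has one element, so i-o maps are functions of $t\ge0$.

\begin{example}
Finite transcendence degree is not sufficient. Let $y=J_0$ be the Bessel function. If $y$ had a polynomial realization, so would $p=(t,y)$. Since $t$, $J_0$ and $\dot J_0$ are algebraically independent \cite{Sie}, we have $d=3$. Differentiating $t\ddot y+\dot y+ty=0$ gives
\[
(j+1)y^{(j+1)}+jy^{(j-1)}\in t\,\Aobs(p),\qquad j\ge0 .
\]
At $t=0$, the space $\m/\m^2$ is therefore spanned by $t$ and $y-1$, and \eqref{rank} fails for $j=1$. So $J_0$, which is entire, bounded on $\R$ and satisfies the condition of \cite{GDHP}, is the output of no ODE-RNN and no ODE-LSTM.
\end{example}

\begin{example}
The case $j=1$ of \eqref{rank} is not sufficient either. Let $w=\sum_n t^n/(n!)^2$ and $y=t\dot w/w$, so that $t\dot y=t-y^2$. The function $y$ has infinitely many complex poles, so $p=(t,y)$ has $d=2$. The series $\eta=w^{-2}$ solves $t\dot\eta=-2y\eta$. Hence the derivation $\R(t,y)\to\R((t))$ given by $t\mapsto0$, $y\mapsto\eta$ commutes with $d/dt$ and maps $\Aobs(p)$ into $\R[[t]]$. Evaluating this derivation and $d/dt$ at $0$ shows that $t$ and $y$ are independent in $\m/\m^2$, and they form a basis by Lemma~\ref{upper}. However, $y^2=t(1-\dot y)$, which is impossible in a power series ring with coordinates $t$ and $y$. So $y$ has no polynomial realization.
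\end{example}

\begin{example}\label{gauss}
The observation algebra of a realizable map need not be finitely generated. The multiplicative ODE-LSTM $\dot x_1=1$, $\dot x_2=-2x_1x_2$, $y=x_2$, started at $(0,1)$, has output $e^{-t^2}$. Its observation algebra is $\R+x_2\R[x_1,x_2]$, which is not finitely generated. So no polynomial realization is algebraically observable in the sense of \cite{Bar,GDHP}. The displayed realization nevertheless has the properties listed in Theorem~\ref{minimality}, with $d=2$.
\end{example}

\begin{example}
The extra condition in Part 3 of Theorem~\ref{neural} is not automatic. Take $U=\{0,1\}$ and $\dot y=-uy^2$, $y(0)=1$. This polynomial system has $(D_1-D_0)^jy=(-1)^jj!\,y^{j+1}$, and these elements are linearly independent. Its i-o map is realized by a switched multiplicative ODE-LSTM, but by no multiplicative ODE-LSTM with fixed weights.
\end{example}

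\section{Conclusions and perspectives}

For analytic i-o maps over a finite input set, the observation algebra decides whether a polynomial realization exists, and its transcendence degree is then the least dimension of a state variety. The resulting condition is the strongest one that can be deduced for recurrent neural ODEs from the mere existence of a polynomial embedding.

Our sufficiency results for ODE-LSTMs use affine activations, and we have not characterized the maps realized by ODE-LSTMs with sigmoid gates. The bound of Proposition~\ref{onechart} is obtained from a decision procedure for transseries and comes with no estimate. An explicit bound would be a first step towards using Theorem~\ref{minimality} for exact model reduction.

\end{document}
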